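# Exponential sample complexity of Adagrad algorithms with predictable steps and application to the linear model

Claude

*Autonomous unpublished manuscript*

**Abstract.** The non asymptotic bounds of Godichon-Baggioni and Tarrago for Adagrad on strongly convex objectives guarantee a fixed accuracy only after a number of observations which is exponential in the parameters of the problem. We show that this can be the true behavior, and we compute the exponent. Our results concern coordinate-wise Adagrad with predictable (delayed) steps, fixed hyperparameters and no lower truncation of the steps.

When the steps are truncated from above at order $n^{-s}$, with $1/2<s<1$, the logarithm of the worst-case sample complexity over all dimensions is equivalent to an explicit multiple of $K^{1/s}$, where $K$ is the growth constant of the stochastic gradients. Without truncation and with initial step $\eta\le 2$, the worst-case sample complexity is $(1+\eta^2/4)^{d+o(d)}$ over linear models in $\mathbb R^d$ with $\|X\|\le1$, Gaussian noise and polynomially bounded parameters. This last lower bound holds for a sparse design with condition number close to one, a bounded initial error and a bounded signal-to-noise ratio. On the same problem, the stochastic gradient algorithm needs $O(d)$ observations.

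**Keywords:** Adagrad; Lower bounds; Sample complexity; Online estimation; Linear regression.

## 1 Introduction

Many estimation problems amount to finding the minimizer $\theta$ of a convex function $G(h)=\mathbb E[g(X,h)]$ on $\mathbb R^d$ from independent observations arriving one at a time. The stochastic gradient algorithm (Robbins and Monro, 1951) does this with a step $\gamma_n=c_\gamma n^{-\gamma}$ shared by all coordinates. Adaptive algorithms
$$\theta_n=\theta_{n-1}-\gamma_nA_{n-1}\nabla_hg(X_n,\theta_{n-1})$$
insert a matrix $A_{n-1}$ computed from the past. For Adagrad (Duchi et al., 2011; McMahan and Streeter, 2010), this matrix is diagonal and divides each coordinate by the root mean square of its gradients. The predictable form, in which $A_{n-1}$ does not use $X_n$, is also called delayed Adagrad (Li and Orabona, 2019, 2020).

Godichon-Baggioni and Tarrago (2023) study these algorithms for strongly convex objectives with unbounded gradients. Up to logarithms and lower order corrections, their Theorem 3.4 on truncated Adagrad has the form
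$$\mathbb E\|\theta_n-\theta\|^2\le K_1e^{-\lambda n^{1-\gamma}}+K_2n^{-r}+K_3n^{-\gamma},\tag{1}$$
where $K_2$ is exponential in the moment constants of the gradient. An exponential constant also appears for the stochastic gradient algorithm, but only in front of the exponentially decreasing term (Bach and Moulines, 2011). Polynomially many observations then absorb it, whereas (1) requires exponentially many. We ask whether a better analysis could remove this defect, with or without truncation.

The known upper bounds suggest that it could. Li and Orabona (2020) obtain bounds polynomial in $d$ for delayed Adagrad, when the initial step is at most a constant times the inverse of the smoothness constant and the gradient noise is sub-Gaussian uniformly in $h$. The second assumption excludes linear regression, where the noise grows with $\|h-\theta\|$. Hong and Lin (2024) allow such growth and obtain polynomial bounds for the version of Adagrad whose step uses the current gradient. Yang et al. (2023) show that scalar adaptive steps avoid an exponential constant which affects the untuned stochastic gradient algorithm.

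Lower bounds for Adagrad have mostly concerned rates of convergence (Jiang et al., 2024; Liu, 2026; Ou and Wang, 2026). Kovalev (2026) proves exponential lower bounds for scalar steps on non-smooth problems with unbounded gradients, in a setting where the stochastic gradient algorithm suffers as well. The closest work to ours is that of Crawshaw and Liu (2025). They prove polynomial lower bounds for delayed Adagrad under relaxed smoothness by sending the noise to a new coordinate at each step, and our first example reuses this idea. Chezhegov et al. (2025) use the fact that one large gradient slows down all later steps, on a rare event created by heavy-tailed noise. In our examples, the algorithm creates the large gradients itself, with high probability.

We answer the question in the negative. For the truncated algorithm with $\gamma>1/2$, we find the exact equivalent of the logarithm of the worst-case sample complexity. We then show that a super-polynomial delay already occurs for an isotropic linear model with independent sparse Gaussian features. Our main result concerns the untruncated algorithm on linear models with $\|X\|\le1$ and Gaussian noise. Suppose that its initial step $\eta$ is at most $2$, so that no step ever exceeds the stability threshold of the stochastic gradient algorithm. Its worst-case sample complexity, over models with polynomially bounded parameters, is nevertheless
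$$\left(1+\frac{\eta^2}{4}\right)^{d+o(d)}.$$
To our knowledge, no super-polynomial lower bound was known for this algorithm on well-conditioned least squares.

The hyperparameters are arbitrary within the stated ranges, but they are held fixed as the problem grows. The lower bounds do not cover steps which use the current gradient. Nor do they cover the additional lower truncation which Godichon-Baggioni and Tarrago impose when $\gamma\le1/2$.

Section 2 sets the framework. Section 3 presents the algorithms and the general results, and Section 4 deals with the linear model. The proofs are in Section 5, apart from two technical lemmas proved in the Appendix.

## 2 Framework

A *problem* consists of a dimension $d$, a loss $g$, the law of $X$ and a deterministic starting point $\theta_0$. We fix $\mu\in(0,1]$ and consider the following assumptions on the convex function $G$ and its minimizer $\theta$.

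**(A1)** The loss $g(x,\cdot)$ is differentiable, and for all $h$ one has $\mathbb E[\nabla_hg(X,h)]=\nabla G(h)$ and
$$\mathbb E\|\nabla_hg(X,h)\|^2\le K^2\big(1+2(G(h)-G(\theta))\big).$$

**(A2)** $G$ is twice continuously differentiable and $\|\nabla^2G(h)\|_{op}\le1$ for all $h$.

**(A3)** $\langle\nabla G(h),h-\theta\rangle\ge\mu\|h-\theta\|^2$ for all $h$.

Let $\mathcal P_K$ be the class of problems, in any dimension, which satisfy **(A1)** to **(A3)** and $\|\theta_0-\theta\|\le1$.

These are the assumptions of Godichon-Baggioni and Tarrago (2023), restricted to second moments and with the bound on the Hessian normalized to one. Their theorem on Adagrad also requires higher moments and a positive lower bound on $\mathbb E[(\nabla_hg(X,h))_k^2]$. All our examples meet these additional requirements, provided that the noise is nonzero in the linear model.

We fix $\delta\in(0,1)$ throughout. The *sample complexity* $T_\delta(\mathcal P)$ of an algorithm on a class $\mathcal P$ is the smallest $N$ such that
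$$\mathbb P\big[\|\theta_n-\theta\|>\delta\big]\le\delta\qquad\text{for all }n\ge N\text{ and all problems in }\mathcal P.$$

## 3 Adagrad algorithms

### 3.1 The algorithms

Let $X_1,X_2,\ldots$ be independent copies of $X$, and let $(\mathcal F_n)$ be the filtration generated by the observations. Write
$$g_n=\nabla_hg(X_n,\theta_{n-1}),\qquad u_n=\theta_n-\theta,\qquad V_n=G(\theta_n)-G(\theta).$$
Given $a>0$, the *accumulators* are
$$b_{n,k}=\Big(a+\sum_{i=1}^ng_{i,k}^2\Big)^{1/2}.$$
We consider recursions $\theta_n=\theta_{n-1}-P_ng_n$, for two choices of the diagonal matrix $P_n$.

**Truncated Adagrad.** For $c_\gamma,c_\beta>0$, $1/2<\gamma<1$ and $0<\beta<\gamma-1/2$,
$$(P_n)_{kk}=c_\gamma n^{-\gamma}\min\Big\{c_\beta n^\beta,\frac{\sqrt n}{b_{n-1,k}}\Big\}.$$
This is the algorithm of Godichon-Baggioni and Tarrago for $\gamma>1/2$, with the truncation level indexed as in their Assumption (H1b). We set $s=\gamma-\beta\in(1/2,1)$.

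**Untruncated Adagrad.** Here $(P_n)_{kk}=c_\gamma/b_{n-1,k}$. We set $\gamma=1/2$ and $s=0$.

In both cases, let $\eta_n$ be the value of $(P_n)_{kk}$ when $b_{n-1,k}=\sqrt a$. It is the step of a coordinate whose past gradients all vanish, and $\|P_n\|_{op}\le\eta_n$. For truncated Adagrad, $\eta_n=c_\gamma c_\beta n^{-s}$ for large $n$. For untruncated Adagrad, $\eta_n$ is the constant $\eta=c_\gamma/\sqrt a$.

### 3.2 Sample complexity results

#### 3.2.1 A first result: large errors persist

On a strongly convex objective, the stochastic gradient algorithm corrects an error of size $M$ in a time polynomial in $\log M$. The following deterministic statement shows that Adagrad needs a time of about $M^{1/(1-\gamma)}$ at least.

**Proposition 3.1.** *For both algorithms, there is a constant $C_0$, depending only on $\gamma$, $c_\gamma$ and $a$, with the following property. Let $N,R\ge1$, and suppose that $\|g_n\|_\infty\le R(1+\|u_{n-1}\|_\infty)$ for all $n\le N$. If*
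$$M:=\max_{n\le N}\|u_n\|_\infty\ge C_0\big(R+\|u_0\|_\infty+N^{1-\gamma}\log(N+1)\big),$$
*then $\|u_N\|_\infty\ge M/2$.*

An exponentially large transient therefore forces an exponential sample complexity.

#### 3.2.2 The exact exponent for truncated Adagrad

Set
$$\Lambda(K)=\sum_{n\ge1}\log(1+K^2\eta_n^2).$$

**Theorem 3.1.** *For truncated Adagrad with fixed hyperparameters, as $K\to\infty$,*
$$\log T_\delta(\mathcal P_K)\sim\frac{\Lambda(K)}{2(1-\gamma)}\sim\frac{\pi\,(c_\gamma c_\beta K)^{1/s}}{2(1-\gamma)\sin(\pi/(2s))}.$$
*The lower bound is attained by a problem with $G(h)=\|h\|^2/2$, $d=\lceil K^5\rceil$ and $\theta_0=\theta$. For this problem and any $c\in(0,1)$, with probability tending to one,*
$$\|\theta_n-\theta\|^2\ge e^{c\Lambda(K)}\qquad\text{for all }K^2\le n\le e^{c\Lambda(K)/(2-2\gamma)}.$$

In this example the gradient satisfies $\|\nabla_hg(X,h)\|\le3K\sqrt{1+\|h\|^2}$ almost surely, and all the constants in the assumptions of Godichon-Baggioni and Tarrago are polynomial in $K$. Hence no bound of the form (1), with a fixed $r>0$, can hold with $\log K_1$, $1/\lambda$, $K_2$ and $K_3$ all at most $\exp(o(K^{1/s}))$.

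**Remark 3.1.** The proof also shows that the sample complexity on $\mathcal P_K$ is polynomial in $K$ for any predictable symmetric matrices such that $cn^{-r}I\preceq P_n\preceq Cn^{-s}I$, with $1/2<s\le r<1$. This covers the stochastic gradient algorithm with the same $\gamma_n$. It also covers truncated Adagrad once its steps are raised to at least $cn^{-r}$, with $\gamma<r<1$. A lower truncation is thus useful for $\gamma>1/2$ too, although the rate $n^{-\gamma}$ does not require it.

## 4 Application to the linear model

The losses $g(x,\cdot)$ in the example of Theorem 3.1 are not convex. We now turn to least squares. Let $Y=\langle X,\theta\rangle+\epsilon$, where $\epsilon\sim\mathcal N(0,\sigma^2)$ is independent of $X$. The loss is $\frac12(Y-\langle X,h\rangle)^2$, and the Hessian of $G$ is $H=\mathbb E[XX^T]$.

### 4.1 Independent sparse features

**Theorem 4.1.** *Fix $\omega\in(0,1/2)$ and $\sigma>0$, and set $p=d^{-\omega}$. Let the coordinates of $X$ be independent copies of $p^{-1/2}B\xi$, where $B\sim\mathrm{Bernoulli}(p)$ and $\xi\sim\mathcal N(0,1)$ are independent, so that $H=I$. Consider truncated or untruncated Adagrad with fixed hyperparameters, started from any point with $\|\theta_0-\theta\|\le d$. For any $0<c<(1-s)\omega$, with probability tending to one as $d\to\infty$,*
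$$\|\theta_n-\theta\|\ge\exp(c\,d^\omega\log d)\qquad\text{for all }d^\omega\le n\le\exp\Big(\frac{c}{1-\gamma}\,d^\omega\log d\Big).$$

Here $\|X\|^2$ is of order $d$, so the first steps are too large, and one could blame the tuning. The next results show that stable steps do not remove the difficulty.

### 4.2 Untruncated Adagrad with stable steps

In this subsection the algorithm is untruncated Adagrad, with $c_\gamma$ and $a$ fixed. We set
$$\eta=\frac{c_\gamma}{\sqrt a},\qquad q=1+\frac{\eta^2}{4}.$$

**Theorem 4.2.** *Suppose that $0<\eta\le2$, and let $1<q_0<q$ and $\delta_0\in(0,1)$. There are positive constants $m,D,\sigma_0,C$, independent of $d$, such that for all large $d$ one can find a law of $X$ and a starting point with the following properties.*

1. *Almost surely, $1/2\le\|X\|^2\le1$ and $X$ has at most $m+1$ nonzero coordinates.*
2. *The condition number of $H$ is at most $1+\delta_0$, and $\|\theta_0-\theta\|=D$.*
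3. *For any noise variance $\sigma^2\le\sigma_0^2/d$, with probability at least $1-\delta_0$,*
$$\|\theta_n-\theta\|\ge1\ \text{ for all }n\le q_0^d,\qquad\|\theta_n-\theta\|^2\ge q_0^d\ \text{ for all }Cd^2\le n\le q_0^d.$$

The signal $\mathbb E\langle X,\theta_0-\theta\rangle^2$ is of order $1/d$, so the choice $\sigma^2=\sigma_0^2/d$ gives a bounded signal-to-noise ratio. The problem is easy for the stochastic gradient algorithm. With a constant step $h\le1$, its error satisfies
$$\mathbb E\|u_n\|^2\le(1-h\lambda_{\min}(H))\,\mathbb E\|u_{n-1}\|^2+h^2\sigma^2.$$
Since $\lambda_{\min}(H)\ge1/(4d)$, we get $\mathbb E\|u_n\|^2\le e^{-hn/(4d)}D^2+4h\sigma_0^2$. Any fixed accuracy is thus reached with $O(d)$ observations.

The base $q$ is optimal. For $Q\ge d$, let $\mathcal L(d,Q)$ be the class of linear models in $\mathbb R^d$ such that
$$\|X\|\le1\ \text{a.s.},\qquad H\succeq Q^{-1}I,\qquad Q^{-1}\le\sigma\le Q,\qquad\|\theta_0-\theta\|\le Q.$$

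**Theorem 4.3.** *For any $\eta>0$, there is $C$, depending only on $c_\gamma$, $a$ and $\delta$, such that $T_\delta(\mathcal L(d,Q))\le CQ^{60}q^d$ for all $Q\ge d\ge1$.*

We have not tried to optimize the power of $Q$. For $\sigma^2=\sigma_0^2/d$ and large $d$, the example of Theorem 4.2 belongs to $\mathcal L(d,d^2)$. Taking $\delta_0<1-\delta$ and letting $q_0$ tend to $q$ gives our main result.

**Corollary 4.1.** *If $0<\eta\le2$, then for any fixed $\alpha\ge2$,*
$$T_\delta\big(\mathcal L(d,d^\alpha)\big)=\Big(1+\frac{\eta^2}{4}\Big)^{d+o(d)}.$$

Let us explain where $q$ comes from. A coordinate which has received a large gradient has a large accumulator, and it is almost frozen. Suppose that the frozen coordinates carry an error $v$, and that the next observation is $X=(e_k-v/\|v\|)/\sqrt2$, where coordinate $k$ has only seen small gradients. A scalar step would reduce $v$ and create a new error on coordinate $k$. Adagrad only creates the new error, of size $\eta\|v\|/2$, and then freezes coordinate $k$ too. The squared error is multiplied by $q$. The work in Theorem 4.2 is to make i.i.d. observations repeat this for almost all coordinates.

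## 5 Proofs

We write $e_k$ for the canonical vectors and $\Delta_n=\theta_n-\theta_{n-1}$. The letters $c$ and $C$ denote positive constants which may change from line to line. They never depend on $n$, $N$, $d$, $K$ or $Q$.

We say that $(n,k)$ is a *jump* if $|g_{n,k}|>b_{n-1,k}$. The following lemma is a variant of the usual logarithmic bound for Adagrad; see Li and Orabona (2020) for the delayed case.

**Lemma 5.1.** *For all $k$, all $0\le l\le n$ and $j\in\{1,2\}$,*
$$\sum_{\substack{l<i\le n\\(i,k)\text{ not a jump}}}\frac{g_{i,k}^2}{b_{i-1,k}^2}\le4\log\frac{b_{n,k}}{b_{l,k}},\qquad\sum_{\substack{i>l\\(i,k)\text{ a jump}}}\frac1{b_{i-1,k}^{\,j}}\le\frac4{b_{l,k}^{\,j}}.\tag{2}$$
*Consequently, for both algorithms,*
$$|u_{n,k}-u_{l,k}|\le Cn^{1-\gamma}\sqrt{\log(b_{n,k}/\sqrt a)}+\frac{4c_\gamma}{b_{l,k}}\max_{l<i\le n}|g_{i,k}|.\tag{3}$$

*Proof.* The first inequality follows from $x\le2\log(1+x)$ on $[0,1]$. The second holds because each jump multiplies the accumulator by at least $\sqrt2$. For (3), use $|\Delta_{i,k}|\le c_\gamma i^{1/2-\gamma}|g_{i,k}|/b_{i-1,k}$. Apply the Cauchy–Schwarz inequality to the indices which are not jumps, and bound $i^{1/2-\gamma}$ by $1$ for the others. ∎

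### 5.1 Proof of Proposition 3.1

For $C_0$ large, we have $|g_{n,k}|\le2RM\le2M^2$ for $n\le N$, and $N\le M^{1/(1-\gamma)}$. Hence $\log(b_{N,k}/\sqrt a)\le C\log M$. For $n\le N$, the first term of (3) is therefore at most $CN^{1-\gamma}\sqrt{\log M}$. This is at most $M/4$ for $C_0$ large, because $M/\sqrt{\log M}$ is increasing for $M\ge2$ and $M\ge C_0N^{1-\gamma}\log(N+1)$. We may also assume that $\|u_0\|_\infty\le M/4$.

Choose $l\le N$ and $k$ with $|u_{l,k}|=M$. Since $\max_{i\le l}|g_{i,k}|\le b_{l,k}$, inequality (3) between times $0$ and $l$ gives
$$M\le\frac M4+\frac M4+\frac{4c_\gamma}{\sqrt a}\,b_{l,k},\qquad\text{so that}\qquad b_{l,k}\ge\frac{\sqrt a\,M}{8c_\gamma}.$$
The same inequality between times $l$ and $N$ then gives
$$|u_{N,k}-u_{l,k}|\le\frac M4+\frac{64c_\gamma^2R}{\sqrt a}\le\frac M2.\qquad∎$$

### 5.2 Proof of Theorem 3.1

Write $\Lambda=\Lambda(K)$. Comparison with an integral gives
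$$\Lambda=\int_0^\infty\log\big(1+(c_\gamma c_\beta K)^2x^{-2s}\big)dx+O(\log K)=\frac{\pi(c_\gamma c_\beta K)^{1/s}}{\sin(\pi/(2s))}+O(\log K).\tag{4}$$

**Upper bound.** By **(A2)** and **(A3)**, we have $\frac\mu2\|u_n\|^2\le V_n\le\frac12\|u_n\|^2$ and $\|\nabla G(\theta_n)\|^2\ge2\mu^2V_n$. Taylor's formula and **(A1)** yield
$$\mathbb E[V_n\mid\mathcal F_{n-1}]\le\big(1-2\mu^2\lambda_{\min}(P_n)\big)V_{n-1}+\tfrac12K^2\eta_n^2(1+2V_{n-1}).\tag{5}$$
In particular, $\mathbb E[1+2V_n]\le2e^\Lambda$ for all $n$.

Fix $N$, and consider the decreasing events
$$E_n=\Big\{\sum_{i\le n}\|g_i\|^2\le4NK^2e^\Lambda/\delta\Big\}.$$
Markov's inequality gives $\mathbb P[E_N^c]\le\delta/2$. For $N/2<n\le N$, on $E_{n-1}$,
$$\lambda_{\min}(P_n)\ge\ell:=cN^{-\gamma}K^{-1}e^{-\Lambda/2}.$$
For these $n$, (5) shows that $v_n=\mathbb E[V_n\mathbf 1_{E_n}]$ satisfies
$$v_n\le e^{K^2\eta_n^2-2\mu^2\ell}\,v_{n-1}+K^2\eta_n^2.$$
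Setting $t_N=K^2\sum_{n>N/2}\eta_n^2\le CK^2N^{1-2s}$, we obtain
$$v_N\le e^{t_N}\big(e^{\Lambda-\mu^2N\ell}+t_N\big).\tag{6}$$

Fix $\zeta>0$. If $N\ge e^{(1+\zeta)\Lambda/(2-2\gamma)}$, then $N\ell\ge cK^{-1}e^{\zeta\Lambda/2}$. By (4), the right-hand side of (6) tends to $0$ as $K\to\infty$, uniformly over such $N$ and over $\mathcal P_K$. The upper bound follows from
$$\mathbb P[\|u_N\|>\delta]\le\frac\delta2+\frac{2v_N}{\mu\delta^2}.$$

In the setting of Remark 3.1, the events $E_n$ are not needed. Inequality (6) holds for $\mathbb E[V_N]$ with $\eta_n=Cn^{-s}$ and $\ell=cN^{-r}$, which proves the remark.

**Lower bound.** Let $K\ge5$, $d=\lceil K^5\rceil$ and $\kappa^2=K^2-2$. Let $X=(J,\xi)$ be uniform on $\{1,\ldots,d\}\times\{-1,1\}$, and define
$$g(X,h)=\tfrac12\|h\|^2+\kappa\,\xi\,h_J\,\phi(h),\qquad\phi(h)=\sqrt{1+\|h\|^2}.$$
Then $G(h)=\|h\|^2/2$, $\theta=0$, and
$$\nabla_hg(X,h)=h+\kappa\xi\Big(\phi(h)e_J+\frac{h_J}{\phi(h)}h\Big).$$
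Hence
$$\mathbb E\|\nabla_hg(X,h)\|^2\le(1+\kappa^2+3\kappa^2/d)\,\phi(h)^2\le K^2\phi(h)^2,$$
which is **(A1)**. We also have $\|\nabla_hg(X,h)\|\le3K\phi(h)$ and $\mathbb E[(\nabla_hg(X,h))_k^2]\ge\kappa^2/d$.

Start from $\theta_0=0$ and let $m=\lceil K^2\rceil$. With probability at least $1-m^2/d$, which tends to one, the indices $J_1,\ldots,J_m$ are distinct. We work on this event.

By induction on $n\le m$, the vectors $\theta_{n-1},g_1,\ldots,g_{n-1}$ are supported on $\{J_1,\ldots,J_{n-1}\}$, and
$$g_n=\theta_{n-1}+\kappa\xi_n\phi(\theta_{n-1})e_{J_n}.$$
Step $n$ thus creates a coordinate of modulus $\kappa\eta_n\phi(\theta_{n-1})$, and multiplies each older coordinate by a number in $[1-\eta_n,1]$. Therefore
$$\phi(\theta_n)^2\ge\big((1-2\eta_n)_++\kappa^2\eta_n^2\big)\phi(\theta_{n-1})^2\ge e^{-4\eta_n}(1+\kappa^2\eta_n^2)\,\phi(\theta_{n-1})^2.$$
For the last inequality, use $1-2\eta_n\ge e^{-4\eta_n}$ if $\eta_n\le1/4$, and $\kappa\eta_n\ge1$ otherwise. Taking logarithms,
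$$\log\phi(\theta_m)^2\ge\Lambda(\kappa)-CK^2m^{1-2s}-Cm^{1-s}=(1-o(1))\Lambda,$$
by (4) and because $4-4s<1/s$. Thus $\|\theta_m\|_\infty\ge e^{(1-o(1))\Lambda/2}$.

For $c<1$ and $K$ large, Proposition 3.1 applies with $R=3K\sqrt d$ to every $N$ between $m$ and $e^{c\Lambda/(2-2\gamma)}$. This concludes the proof. ∎

### 5.3 Proof of Theorem 4.1

In the linear model, $g_n=r_nX_n$, where $r_n=\langle X_n,u_{n-1}\rangle-\epsilon_n$ is the residual. Let $m=\lfloor1/p\rfloor$, and let $S_n$ be the support of $X_n$. Let $\varsigma_k\in\{-1,1\}$ be the sign of $u_{0,k}$, chosen arbitrarily if $u_{0,k}=0$.

Consider the event that, for each $2\le n\le m$, the set
$$(S_n\cap S_{n-1})\setminus(S_1\cup\dots\cup S_{n-2})$$
contains an index $k$ with $\varsigma_kX_{n-1,k}\ge p^{-1/2}$ and another with $\varsigma_kX_{n-1,k}\le-p^{-1/2}$. For a given $n$ and a given sign, each index is suitable with probability at least $cp^2$, independently of the other indices. The event therefore fails with probability at most $2me^{-cdp^2}$, which tends to $0$ since $\omega<1/2$.

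These two indices satisfy $u_{n-1,k}=u_{0,k}-\eta_{n-1}r_{n-1}X_{n-1,k}$. For one of them, the two terms do not have opposite signs, so that
$$|u_{n-1,k}|\ge p^{-1/2}\eta_{n-1}|r_{n-1}|.$$
Given $\mathcal F_{n-1}$ and $S_n$, the residual $r_n$ is centered Gaussian with variance $\sigma^2+p^{-1}\sum_{k\in S_n}u_{n-1,k}^2$. Let $\bar r_n$ be $r_n$ divided by this conditional standard deviation, so that $\bar r_n$ is standard Gaussian. On the above event,
$$|r_1|\ge\sigma|\bar r_1|,\qquad|r_n|\ge p^{-1}\eta_{n-1}\,|\bar r_n|\,|r_{n-1}|\quad(2\le n\le m).$$
We have $p^{-1}\eta_{n-1}\ge cm^{1-s}$ and $\mathbb E\big|\log|\bar r_n|\big|\le C$. By Markov's inequality, with probability tending to one,
$$\log|r_m|\ge(1-s-o(1))\,m\log m.$$

With probability tending to one, we also have $\|X_n\|_\infty\le d^2$ and $|\epsilon_n|\le d$ for all $n\le e^d$. Then $|r_n|\le d^3(1+\|u_{n-1}\|_\infty)$ for these $n$, and hence
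$$\log\|u_{m-1}\|_\infty\ge(1-s-o(1))\,\omega\,d^\omega\log d.$$
We conclude by Proposition 3.1 with $R=d^5$. ∎

### 5.4 A deterministic bound on the growth of the error

From now on the algorithm is untruncated Adagrad. Dividing $u_n$, $\epsilon_n$ and $b_{n,k}$ by $\sqrt a$ reduces the recursion to
$$r_n=\langle X_n,u_{n-1}\rangle-\epsilon_n,\qquad u_{n,k}=u_{n-1,k}-\frac{\eta\,r_nX_{n,k}}{b_{n-1,k}},\qquad b_{n,k}^2=1+\sum_{i\le n}r_i^2X_{i,k}^2.\tag{7}$$
The following lemma, proved in the Appendix, is used for both Theorem 4.2 and Theorem 4.3.

**Lemma 5.2.** *There is $C$, depending only on $\eta$, such that for any vectors $X_n$ in the unit ball of $\mathbb R^d$, any real numbers $\epsilon_n$ and any $N\ge1$, the solution of (7) satisfies*
$$\max_{n\le N}\|u_n\|\le Cd^6q^{d/2}\Big(\|u_0\|+N+\max_{n\le N}|\epsilon_n|\Big).$$

### 5.5 Proof of Theorem 4.2

The design is a chain of blocks which are reached one after the other, as are the coordinates in the classical lower bounds for first order methods (Nesterov, 2004). Within a block, decreasing probabilities make the observations arrive in the worst order most of the time.

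**Construction of one block.** Choose $q_1$ with $\max\{q_0,\sqrt q\}<q_1<q$. Then choose $m$ such that
$$\frac\eta2\,q^{(m-1)/2}>\lambda:=q_1^{m/2}.$$
Put $y_0^*=1$ and $y_j^*=\frac\eta2q^{(j-1)/2}$ for $1\le j\le m$, so that $\sum_{k\le j}(y_k^*)^2=q^j$. Define
$$x^{(j)}=\frac1{\sqrt2}\Big(e_j-q^{-(j-1)/2}\sum_{k<j}y_k^*e_k\Big),\qquad1\le j\le m.$$
This is a unit vector whose support is exactly $\{0,\ldots,j\}$.

Let $I=\{j_1<\dots<j_l\}$ be a subset of $\{1,\ldots,m\}$ with $j_l=m$, and set $j_0=0$. For $h>0$, define $y_0^I=1$ and
$$y_k^I=-h\,x_k^{(j_t)}\sum_{k'\le j_{t-1}}x_{k'}^{(j_t)}y_{k'}^I\qquad\text{for }j_{t-1}<k\le j_t.\tag{8}$$
These are the errors that the observations $x^{(j_1)},\ldots,x^{(j_l)}$ would produce with step $h$, if coordinate $0$ were frozen and each other coordinate froze after its first move.

For $I=\{1,\ldots,m\}$ and $h=\eta$, we get $y^I=y^*$. For every $I$ and $k\ge1$, the number $y_k^I$ is a polynomial in $h$ whose linear coefficient $-x_k^{(j_t)}x_0^{(j_t)}$ is nonzero. We can therefore fix $h=\tilde\eta\in(\eta/2,\eta)\setminus\{1\}$ such that
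$$y_k^I\ne0\ \text{ for all }I\text{ and }k,\qquad y_m^{\{1,\ldots,m\}}>\lambda.\tag{9}$$
Note that $\tilde\eta<2$.

Multiplying $X$ and $\epsilon$ by $t$ has the same effect on the iterates as replacing $a$ by $a/t^4$, that is, replacing $\eta$ by $t^2\eta$. We take $t^2=\tilde\eta/\eta\in(1/2,1)$. It is then enough to construct a design of unit vectors for recursion (7) with $\tilde\eta$ in place of $\eta$. Returning to the original units only multiplies errors and noise by constants.

**The design.** Index the coordinates by $0,\ldots,d-1$, and let $B=\lfloor(d-1)/m\rfloor$. For $1\le i\le B$, block $i$ is $\{(i-1)m,\ldots,im\}$. The *link* $x^{(i,j)}$ is the vector $x^{(j)}$ with indices shifted by $(i-1)m$.

For $0<\rho\le\delta_0/10$, to be chosen small, let
$$\mathbb P[X=e_k]=\frac1Z\quad(0\le k<d),\qquad\mathbb P[X=x^{(i,j)}]=\frac{\rho^j}Z\quad(1\le i\le B,\ 1\le j\le m),$$
where $Z\in[d,2d]$ is the normalizing constant. Each coordinate lies in at most two blocks, so all eigenvalues of $ZH$ lie in $[1,1+4\rho]$. We start from $u_0=De_0$, where $D\ge3$ will be chosen last. No constant below depends on $D$.

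**The front.** Set $f_0=0$. If the support of $X_n$ meets $\{0,\ldots,f_{n-1}\}$, set
$$f_n=\max\{f_{n-1},\max\operatorname{supp}X_n\}.$$
Otherwise set $f_n=f_{n-1}$, and call the observation *quiet*. A coordinate $k>f_n$ is called *quiet at time $n$*. Up to time $n$, it has only appeared in quiet observations.

The next lemma, proved in the Appendix, shows that the noise hardly affects the quiet coordinates.

**Lemma 5.3.** *There is $\rho_0>0$, depending only on $m$ and $\tilde\eta$, such that the following holds for $\rho\le\rho_0$. For all $C_1\ge1$ and $\zeta\in(0,1)$, there is $\sigma_0>0$, independent of $d$ and $D$, such that if $\sigma^2\le\sigma_0^2/d$, then with probability at least $1-\delta_0/5$,*
$$|\epsilon_n|\le1\ \text{ for all }n\le C_1d^2,\qquad|u_{n,k}|\le1\ \text{ and }\ b_{n,k}\le1+\zeta\ \text{ for all }n\le C_1d^2,\ k>f_n.\tag{10}$$

Let $\tau_0$ be the first time at which the support of $X_n$ contains $0$. With probability at least $1-2\rho\ge1-\delta_0/5$,
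$$X_{\tau_0}=e_0.\tag{11}$$
For $1\le i\le B$, let $\tau_i$ be the first time $n>\tau_{i-1}$ such that $X_n=x^{(i,m)}$. List the indices $j$ of the links $x^{(i,j)}$ drawn during $(\tau_{i-1},\tau_i]$. Let $I_i$ be the set of *records* of this list, that is, of the indices larger than all previous ones. On the event (11), we have $f_{\tau_i}=im$, and during $(\tau_{i-1},\tau_i]$ the front moves exactly at the record times.

By the strong Markov property, the sets $I_i$ are i.i.d., and their law does not depend on $d$. Moreover,
$$\mathbb P[I_1=\{1,\ldots,m\}]=\prod_{j=1}^m\frac{\rho^j}{\rho^j+\dots+\rho^m}\ge(1-\rho)^m.$$
Put $\Gamma_i=y_m^{I_i}$. By (9), we can fix $\rho\le\min\{\rho_0,\delta_0/10\}$ and $\zeta_1\in(0,1)$ such that
$$\mathbb E\log\big((1-\zeta_1)|\Gamma_1|\big)>\log\lambda.$$
The strong law of large numbers then provides $c_1>0$ such that, with probability at least $1-\delta_0/5$,
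$$\prod_{l\le i}\big((1-\zeta_1)|\Gamma_l|\big)\ge c_1\lambda^i\qquad\text{for all }0\le i\le B.\tag{12}$$

Let $N_i$ be the number of times $n\le\tau_i$ at which the support of $X_n$ meets $\{0,\ldots,im\}$. A given observation does so with probability at most $Ci/Z$, and $\mathbb E\tau_i\le Z(1+i\rho^{-m})$. Wald's identity gives $\mathbb EN_i\le Ci^2$. By Markov's inequality and a union bound, there is $C_1\ge1$ such that, with probability at least $1-\delta_0/5$,
$$\tau_B\le C_1d^2\qquad\text{and}\qquad N_i\le C_1i^4\ \text{ for all }1\le i\le B.\tag{13}$$

We apply Lemma 5.3 with this $C_1$ and with a small $\zeta$ specified below. Finally, for $d$ large, with probability at least $1-\delta_0/5$,
$$|\epsilon_n|\le d\qquad\text{for all }n\le q_0^d.\tag{14}$$
The events (10) to (14) hold together with probability at least $1-\delta_0$. The rest of the proof is deterministic on their intersection.

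**An a priori bound.** Fix $i\ge1$. Restrict the recursion to the coordinates $0,\ldots,im$, and to the $N_i$ observations which involve them up to time $\tau_i$. It is again of the form (7), with noise
$$\epsilon_n-\sum_{k>im}X_{n,k}u_{n-1,k}.$$
By (10), this noise is at most $m+1$ in modulus. Since $1+\tilde\eta^2/4\le q$, Lemma 5.2 and (13) show that all these observations satisfy
$$|r_n|\le W_i:=CD\,i^{10}q^{mi/2}.\tag{15}$$

**Propagation along the chain.** Let $z_i=u_{\tau_i,im}$. We prove by induction that, for $D$ large,
$$|z_i|\ge|z_0|\prod_{l\le i}\big((1-\zeta_1)|\Gamma_l|\big),\qquad b_{\tau_i,im}\ge\frac{|z_i|}3.\tag{16}$$
By (11), $z_0=(1-\tilde\eta)D+\tilde\eta\epsilon_{\tau_0}$ and $b_{\tau_0,0}\ge D-1$. So (16) holds for $i=0$. Since $\tilde\eta\ne1$, we also have $|z_0|\ge cD$ for $D$ large.

Assume (16) at rank $i-1$, and write $z=z_{i-1}$. By (12), $|z|\ge cD\lambda^i$. In particular, $\zeta|z|\ge1$ for $D$ large.

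Let $c_0=\frac14\min_{I,k}|y_k^I|$, which lies in $(0,1/4]$. Suppose that a coordinate of block $i$ has an accumulator at least $c_0|z|$ at some time in $[\tau_{i-1},\tau_i]$. By (13) and (15), its total displacement from that time until $\tau_i$ is at most
$$\frac{2N_iW_i}{c_0|z|}\le\frac CD\,i^{14}\Big(\frac{q^{m/2}}{\lambda^2}\Big)^i|z|\le\zeta|z|.\tag{17}$$
The last inequality holds for $D$ large, uniformly in $i$, because $\lambda^2=q_1^m>q^{m/2}$.

Index the coordinates of block $i$ by $0,\ldots,m$. Write $I=I_i=\{j_1<\dots<j_l\}$. Let $n_1<\dots<n_l=\tau_i$ be the record times, and set $n_0=\tau_{i-1}$. We claim that, for $0\le t\le l$,
$$u_{n,k}=z\big(y_k^I+O(\zeta)\big)\qquad\text{for all }k\le j_t\text{ and }n_t\le n\le\tau_i,\tag{18}$$
where the implied constants depend only on $m$, $\eta$ and $\tilde\eta$.

For $t=0$, this follows from (16) and (17). Suppose that it holds at rank $t-1$. The coordinates $j_{t-1}<k\le j_t$ are quiet at time $n_t-1$. By (10) and $\zeta|z|\ge1$,
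$$r_{n_t}=z\Big(\sum_{k'\le j_{t-1}}x_{k'}^{(j_t)}y_{k'}^I+O(\zeta)\Big).$$
Using (8) and (10), each of these coordinates satisfies
$$u_{n_t,k}=z\big(y_k^I+O(\zeta)\big),\qquad b_{n_t,k}\ge|r_{n_t}x_k^{(j_t)}|=|z|\,\Big|\frac{y_k^I}{\tilde\eta}+O(\zeta)\Big|\ge c_0|z|,$$
provided that $\zeta$ is small. Inequality (17) then gives (18) at rank $t$. There are at most $m$ ranks, so the implied constants remain bounded.

Taking $t=l$, we get $z_i=z(\Gamma_i+O(\zeta))$. Hence $|z_i|\ge(1-\zeta_1)|\Gamma_i||z|$, if $\zeta$ is small enough in terms of $m$, $\eta$, $\tilde\eta$ and $\zeta_1$. This fixes $\zeta$. Coordinate $im$ is quiet at time $\tau_i-1$, so
$$|z_i|\le1+2b_{\tau_i,im}\le3b_{\tau_i,im}.$$
This proves (16) at rank $i$.

**Conclusion.** Before time $\tau_0$, we have $u_{n,0}=D$. During $[\tau_{i-1},\tau_i]$, inequality (17) gives $\|u_n\|\ge(1-\zeta)|z_{i-1}|\ge cD$. For $D$ large, the error is therefore at least $1$ in the original units up to time $\tau_B$.

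At time $\tau_B\le C_1d^2$, we have $|z_B|\ge c\lambda^B\ge cq_1^{d/2}$. By (14), the gradient condition of Proposition 3.1 holds with $R=d$ up to time $q_0^d$. Since $q_1>q_0$, that proposition gives, for $d$ large,
$$\|u_N\|\ge cq_1^{d/2}\qquad\text{for all }\tau_B\le N\le q_0^d.$$
For $d$ large, this exceeds $q_0^{d/2}$ in the original units. ∎

### 5.6 Proof of Theorem 4.3

We work with (7), which changes $Q$ and the target accuracy by constant factors. The classes increase with $Q$, so we may assume that $Q$ is larger than any given constant. Below, $o(1)$ refers to $Q\to\infty$, uniformly in $d\le Q$, in the problem and in $N$.

Fix an integer $N=xQ^{60}q^d$, where $x\ge1$, and set
$$L=\log N,\qquad n_1=\lceil Q^8\rceil,\qquad M=Q^{17}Lq^{d/2}.$$

**The accumulators grow.** Since $|X_{n,k}|\le1$ and $\mathbb EX_{n,k}^2\ge1/Q$, we have $X_{n,k}^2\ge1/(2Q)$ with probability at least $1/(2Q)$. Given $\mathcal F_{n-1}$ and $X_n$, we have $|r_n|\ge\sigma/2$ with probability at least $1/2$. Hence
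$$\mathbb P\big[g_{n,k}^2\ge1/(8Q^3)\mid\mathcal F_{n-1}\big]\ge\frac1{4Q}.$$
By comparison with a binomial variable and Chernoff's bound,
$$\mathbb P\big[b_{n,k}^2<n/(64Q^4)\big]\le e^{-n/(32Q)}.$$
Together with a Gaussian tail bound, this shows that with probability $1-o(1)$, for all $n_1\le n\le N$,
$$\min_kb_{n,k}^2\ge nQ^{-5}\qquad\text{and}\qquad\max_{i\le n}|\epsilon_i|\le QL.\tag{19}$$

**The error stays below $M$.** Let $\tau$ be the first time $n\ge n_1$ at which (19) fails or $\|u_n\|>M$. If (19) holds at time $n_1$, Lemma 5.2 gives
$$\max_{n\le n_1}\|u_n\|\le Q^{-2}M.$$
Let $R=M+\max_{n\le N}|\epsilon_n|$, so that $\mathbb ER^2\le CM^2$. On $\{\tau>n_1\}$, we have $b_{n_1,k}^2\ge Q^3$, and $|r_n|\le R$ for $n_1<n\le\tau\wedge N$. By (2),
$$\sum_{n_1<n\le\tau\wedge N}\|\Delta_n\|^2\le Cd\big(\log(1+NR^2)+Q^{-3}R^2\big).$$
By Jensen's inequality, the expectation of the right-hand side is at most $CQ^{-2}M^2$.

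Since $\|H\|_{op}\le1$,
$$V_n\le V_{n-1}+\langle\nabla G(\theta_{n-1}),\Delta_n\rangle+\tfrac12\|\Delta_n\|^2,$$
and the middle term has a nonpositive conditional expectation. Summing up to $\tau\wedge N$ gives
$$\mathbb E\big[V_{\tau\wedge N}\mathbf 1_{\tau>n_1}\big]\le CQ^{-2}M^2.$$
If $\|u_\tau\|>M$, then $V_\tau\ge M^2/(2Q)$. Markov's inequality and the previous step therefore give $\mathbb P[\tau\le N]=o(1)$.

**The error decreases.** Let $N/2<n\le N$. On $\{\tau\ge n\}$, all residuals before time $n$ are at most $2M$ in modulus. Hence
$$\lambda_{\min}(P_n)\ge\frac{\eta}{3M\sqrt N},\qquad\|P_n\|_{op}^2\le\frac{CQ^5}N.$$
We also have $\|\nabla G(\theta_{n-1})\|^2\ge2V_{n-1}/Q$ and $\mathbb E[\|g_n\|^2\mid\mathcal F_{n-1}]\le2V_{n-1}+Q^2$. Set $\ell=\eta/(3QM\sqrt N)$ and $v_n=\mathbb E[V_n\mathbf 1_{\tau>n}]$. Then
$$v_n\le\Big(1-2\ell+\frac{CQ^5}N\Big)v_{n-1}+\frac{CQ^7}N.$$
Since $L\le CQ(1+\log x)$,
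$$N\ell=\frac{\eta\,Q^{12}\sqrt x}{3L}\ge Q^{10}x^{1/4}.$$
In particular, $CQ^5/N\le\ell$ and $M^2\le N$. Starting from $v_{\lfloor N/2\rfloor}\le M^2$, we obtain
$$v_N\le e^{L-N\ell/2}+\frac{CQ^7}{N\ell}\le CQ^{-3}.$$
As $\|u_N\|^2\le2QV_N$, the error exceeds any fixed accuracy with probability at most $\mathbb P[\tau\le N]+CQ^{-2}=o(1)$. ∎

## Appendix: Proofs of technical lemmas

### A.1 Proof of Lemma 5.2

Set $t=1/(16(1+\eta)^2d^2)$, $E=\max_{n\le N}|\epsilon_n|$ and $R_n=\max_{i\le n}|r_i|$. Call a jump $(n,k)$ *large* if $|X_{n,k}|>t$ and $|r_n|>t^{-2}$. After a large jump, the accumulator of coordinate $k$ exceeds $1/t$.

Write $u_n=v_n+w_n$. Here $v_{n,k}$ is the displacement of coordinate $k$ at its first large jump, if this jump has occurred by time $n$, and $v_{n,k}=0$ otherwise. The norm $\|v_n\|$ is nondecreasing.

By (2), the other displacements of a given coordinate up to time $n\le N$ contribute in total at most:

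- $\eta N$ for the steps which are not jumps;
- $4\eta t^{-2}$ for the jumps with $|r_i|\le t^{-2}$;
- $4\eta tR_n$ for the jumps with $|X_{i,k}|\le t$;
- $4\eta tR_n$ for the large jumps after the first one.

Let $w_n^*=\max_{i\le n}\|w_i\|$. Since $R_n\le\|v_n\|+w_n^*+E$,
$$w_n^*\le\|u_0\|+d\eta(N+4t^{-2})+8\eta td\,\big(\|v_n\|+w_n^*+E\big).$$
As $8\eta td\le1/2$, it follows that
$$w_n^*+E\le F+16\eta td\,\|v_n\|,\qquad F:=Cd^5(\|u_0\|+N+E).\tag{20}$$

Consider a time $n$ at which a nonempty set $J$ of coordinates make their first large jump. There are at most $d$ such times, and $v$ changes at no other time. Put $x^2=\sum_{k\in J}X_{n,k}^2$, with $x\ge0$. Since $v_{n-1}$ vanishes on $J$,
$$\|v_n\|^2\le\|v_{n-1}\|^2+\eta^2x^2r_n^2,\qquad|r_n|\le\sqrt{1-x^2}\,\|v_{n-1}\|+w_{n-1}^*+E.$$
Using $x\sqrt{1-x^2}\le1/2$, the triangle inequality in $\mathbb R^2$, and then (20), we get
$$\|v_n\|\le\sqrt q\,\|v_{n-1}\|+\eta(w_{n-1}^*+E)\le\sqrt q\Big(1+\frac1d\Big)\|v_{n-1}\|+\eta F.$$
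Hence $\|v_N\|\le e\,\eta\,d\,F\,q^{d/2}$. Finally, (20) gives $\|u_n\|\le2\|v_N\|+F$ for all $n\le N$. ∎

### A.2 Proof of Lemma 5.3

Let $N=\lfloor C_1d^2\rfloor$, and define
$$\tilde u_{n,k}=u_{n,k}\mathbf 1_{k>f_n},\qquad U_{n,k}=\sum_{|l-k|\le m}|\tilde u_{n,l}|,\qquad S_{n,k}=\sum_{i\le n}r_i^2\,\mathbf 1\{X_i\text{ is quiet},\ X_{i,k}\ne0\}.$$
Then $\tilde u_0=0$, and $b_{n,k}^2\le1+S_{n,k}$ for $k>f_n$. Let $\nu$ be the minimum of $N$ and the first time at which $\max_kS_{n,k}>1$. For $n<\nu$, the accumulators of the quiet coordinates lie in $[1,2]$.

**One step.** Let $\chi=\max\{|1-\tilde\eta|,1-\tilde\eta/2\}$, which is less than $1$. For $n<\nu$ and fixed $k$, there are three cases.

- If $X_{n+1}=e_k$, which has probability $1/Z$, then $|\tilde u_{n+1,k}|\le\chi|\tilde u_{n,k}|+2|\epsilon_{n+1}|$.
- If $X_{n+1}$ is a link whose support contains $k$, which has probability at most $4\rho/Z$, then $|\tilde u_{n+1,k}|\le3(U_{n,k}+|\epsilon_{n+1}|)$. Indeed, either the observation is quiet and $|r_{n+1}|\le U_{n,k}+|\epsilon_{n+1}|$, or it is not quiet and $\tilde u_{n+1,k}=0$.
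- Otherwise $\tilde u_{n+1,k}=\tilde u_{n,k}$. Indeed, supports are intervals, so the front can only reach $k$ through an observation whose support contains $k$.

For $p\in\{2,4\}$ and $x,y\ge0$, convexity gives $(\chi x+2y)^p\le\chi x^p+Cy^p$. Choose $\rho_0$ small enough in terms of $m$ and $\chi$. Then, on $\{n<\nu\}$,
$$\mathbb E\big[\tilde u_{n+1,k}^p-\tilde u_{n,k}^p\mid\mathcal F_n\big]\le\frac{1-\chi}Z\Big(-\tilde u_{n,k}^p+\frac1{2(2m+1)}\sum_{|l-k|\le m}\tilde u_{n,l}^p\Big)+\frac{C\sigma^p}Z.\tag{21}$$

**Fourth moments.** Let $\mu_n=\max_k\mathbb E[\tilde u_{n,k}^4\mathbf 1_{n<\nu}]$. By (21) with $p=4$,
$$\mu_{n+1}\le\Big(1-\frac{1-\chi}{2Z}\Big)\mu_n+\frac{C\sigma^4}Z.$$
Since $\mu_0=0$, we get $\mu_n\le C\sigma^4$ for all $n$.

**Uniform bounds.** Consider the $2d$ processes $\tilde u_{n\wedge\nu,k}^2$ and $S_{n\wedge\nu,k}$. Their increments at time $n+1$ are bounded in modulus by
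$$C\big(U_{n,k}^2+\epsilon_{n+1}^2\big)\,\mathbf 1\{X_{n+1,k}\ne0\}\,\mathbf 1_{n<\nu},\tag{22}$$
and $\mathbb P[X_{n+1,k}\ne0]\le3/Z$. The martingale parts of their Doob decompositions thus have second moments at most $CN\sigma^4/Z$. Let $M^*$ be the largest modulus reached by any of these martingales. Doob's inequality gives
$$\mathbb E(M^*)^2\le\frac{CdN\sigma^4}Z\le C\sigma_0^4.$$

Put $\Phi_k=Z^{-1}\sum_{n<\nu}\tilde u_{n,k}^2$ and $\Phi=\max_k\Phi_k$. Sum (21) with $p=2$ up to time $\nu$. Since $\tilde u_{\nu,k}^2\ge0$ and $N\sigma^2/Z\le C_1\sigma_0^2$,
$$(1-\chi)\Phi_k\le\frac{1-\chi}2\,\Phi+C\sigma_0^2+M^*.$$
Taking the maximum over $k$ gives $\Phi\le C(\sigma_0^2+M^*)$.

By (22), the predictable parts of all $2d$ processes are at most $C(\Phi+\sigma_0^2)$. Therefore
$$\mathbb E\Big[\max_{n\le\nu}\max_k\big(\tilde u_{n,k}^2+S_{n,k}\big)\Big]\le C\sigma_0^2.$$
With probability at least $1-C\sigma_0^2/\zeta$, this maximum is at most $\zeta<1$. In that case $\nu=N$, and the bounds on $u_{n,k}$ and $b_{n,k}$ in (10) hold. Finally,
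$$\mathbb P\Big[\max_{n\le N}|\epsilon_n|>1\Big]\le3N\sigma^4\le3C_1\sigma_0^4.$$
It remains to take $\sigma_0$ small. ∎
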